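\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Error bounds for SPADE:\\ A correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SPADE algorithm of Shao and Xiong thins an empirical signed measure by
cancelling particles of opposite sign inside bins of small star discrepancy.
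Their main theorem bounds the error on a test function $f$ by
$H_0N^{-1/2}V(f)$, where $V$ is the Hardy--Krause variation. We show that this
statement is false as printed: it fails in every dimension $d\ge2$, and for part
of its parameter range when $d=1$. Two changes repair it, and neither suffices
alone. The variation must be summed over the bins, and the cap on the number of
particles in a bin must apply to both signs. We prove the repaired theorem, with
the original constants, from a telescoping sum and one identity between
measures. We also prove the printed inequalities for exactly those dimensions
and parameters for which they are true. The same identity gives the repaired
stochastic bounds, with better constants and without Serfling-type inequalities.
\end{abstract}

\section{Introduction}

Let $\cX$ and $\cY$ be finite sequences of $P$ positive and $M$ negative
particles in a box $\Q\subset\mathbb{R}^d$, and let $N>0$ be a normalizing
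constant. For a sequence $Z$, write $\delta_Z$ for the sum of the Dirac masses
at its terms. Particle annihilation deletes equally many terms from $\cX$ and
$\cY$. This turns $\mu=(\delta_{\cX}-\delta_{\cY})/N$ into a measure $\nu$
carried by fewer particles, at the price of the error
\[
\cE(f)=\int f\,\D\mu-\int f\,\D\nu .
\]

Such deletions are used against the sign problem in particle simulations. The
SPADE algorithm of Shao and Xiong \cite{SX} chooses them by adapting the
discrepancy-based partitions of Li, Yang and Wong \cite{LYW}. It has been applied
to Wigner dynamics in \cite{XS,HSZ}. Its analysis rests on
\cite[Theorem~1]{SX}, which asserts two deterministic bounds for $\cE(f)$. The
proof given there treats the two bounds separately. It uses the Koksma--Hlawka
inequality, a lemma on the variation under splitting and rescaling, a lemma on
the discrepancy of subsets, an oscillation lemma, and a case distinction on the
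number of particles in a bin.

\emph{That theorem is false as printed, so its literal statement cannot be
proved.} Section~\ref{sec:main} gives a counterexample with sixteen particles.
Two steps of the original proof are invalid. First, \cite[Lemma~1]{SX} asserts
that the Hardy--Krause variation is additive over a partition. This holds for the
Vitali variation (see \cite{Owen} and \cite[Eq.~(23)]{AD}). However, $f=x_1$ has
Hardy--Krause variation $1$ on the unit square and also on each horizontal strip.
Second, the theorem caps the smaller of the two particle counts in a bin, whereas
its proof applies the cap to the larger one.

We prove the statement that the original argument supports once these steps are
corrected, and we do so by a shorter route:
\[
\boxed{\text{Telescoping}}\longrightarrow
\boxed{\text{One estimate per bin}}\longrightarrow
\boxed{\text{Both bounds}}
\]
The simplification comes from keeping the ratio $r$ of the two particle counts in
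the estimate for a bin. One bound then follows from $r(1-r)\le1/4$, and the other
by completing a square. The subset lemma and the case distinction disappear. No
Lebesgue integral of $f$ occurs, and no outside result is invoked.

The ingredients have the following origins. Our splitting of the error in a bin
is \cite[Eq.~(3.3)]{SX}, and the estimate of its first part appears in the proof
of \cite[Lemma~3]{SX}. In that paper they yield the second deterministic bound
but are not used for the first. Lemma~\ref{lem:abel} is the Abel summation behind
the Koksma--Hlawka inequality \cite{KN}; versions for general measures are due to
G\"otz and to Aistleitner and Dick, see \cite{AD}. The closest work to our
correction is that of Lei, Qu, Shao and Xiong \cite[Section~2.2]{LQSX}. For the
related density estimator, they intersect anchored boxes with the bins and obtain
a bound that carries the number of bins as a factor. Lemma~\ref{lem:cross} builds
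on the same observation and counts only the bins that are cut. We know of no
earlier counterexample to \cite[Theorem~1]{SX}, and of no second proof of its
bounds.

Section~\ref{sec:not} fixes notation and Section~\ref{sec:main} states the
results. Section~\ref{sec:det} contains the whole proof of the main theorem.
Section~\ref{sec:ran} treats random matching, Section~\ref{sec:ex} gives the
counterexamples, and Section~\ref{sec:end} concludes.

\section{Notations and definitions}\label{sec:not}

Inequalities between vectors are coordinatewise, $\lambda$ is Lebesgue measure,
and $\chi_A$ is the indicator of $A$. A {\bf partition} of $\Q=[\ba,\bb]$ consists
of bins $\Q_k=[\ba_k,\bb_k]$, $1\le k\le K$, such that the half-open boxes
$[\ba_k,\bb_k)$ tile $[\ba,\bb)$. As usual in discrepancy theory, the particles
lie in these half-open boxes. Those in the $k$-th box form the sequences $\cX_k$
and $\cY_k$, of lengths $P_k$ and $M_k$.

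\begin{definition}
A {\bf matching} in $\Q_k$ pairs the terms of the shorter of $\cX_k,\cY_k$ with
distinct terms of the longer one. Annihilation deletes all paired terms. Under
{\bf random matching}, the matchings are uniformly distributed and independent
across the bins.
\end{definition}

\begin{definition}
For $\bu\in\Q_k$ put $v(\bu)=\lambda([\ba_k,\bu])/\lambda(\Q_k)$. The {\bf star
discrepancy} of a sequence $Z$ of $n\ge1$ particles in the $k$-th bin is
\[
D_k^*(Z)=\sup_{\bu\in\Q_k}\Big|\frac{\delta_Z([\ba_k,\bu])}{n}-v(\bu)\Big|\le1 .
\]
\end{definition}

This is the star discrepancy after rescaling to the unit cube. The half-open test
boxes of \cite{SX} give the same supremum, by taking one-sided limits. For an
empty sequence we set $D_k^*=0$.

A {\bf grid} of a box $R=[\ba,\bb]$ is a product $G=G_1\times\dots\times G_d$ of
finite sets with $\{a_j,b_j\}\subset G_j\subset[a_j,b_j]$. For $\bu\in G$ with
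$u_j<b_j$, let $\Delta_jf(\bu)=f(\bu)-f(\bu')$, where $\bu'$ is obtained by
moving $u_j$ to the next point of $G_j$.

\begin{definition}
The {\bf Hardy--Krause variation} of $f$ on $R$ is $V_R(f)=\sup_GV_G(f)$, where
\[
V_G(f)=\sum_{\bu\in G\setminus\{\bb\}}|c_{\bu}|,\qquad
c_{\bu}=\Big(\prod_{j:\,u_j<b_j}\Delta_j\Big)f(\bu),\qquad c_{\bb}=f(\bb).
\]
\end{definition}

The terms with $\{j:u_j<b_j\}=J$ form a Vitali sum on the face where $x_j=b_j$
for all $j\notin J$. These sums do not decrease under refinement. Hence $V_R(f)$
is the sum of the Vitali variations on these faces, which is the definition used
in \cite{SX}. We abbreviate
\[
V(f)=V_{\Q}(f),\qquad V_k(f)=V_{\Q_k}(f),\qquad W(f)=\sum_{k=1}^KV_k(f),
\]
\[
\osc_k(f)=\sup_{\Q_k}f-\inf_{\Q_k}f,\qquad
\|f\|_k^2=\frac1{\lambda(\Q_k)}\int_{\Q_k}f^2\,\D\lambda .
\]
All test functions are real and satisfy $V(f)<\infty$.

\begin{definition}
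A point $\bu\in\Q$ {\bf cuts} $\Q_k$ if $\ba_k\le\bu$ holds and $\bb_k\le\bu$
does not. The {\bf crossing number} $\kappa$ is the largest number of bins cut by
one point.
\end{definition}

Clearly $1\le\kappa\le K$, and $\kappa=1$ when $d=1$.

\section{Statement of main theorems}\label{sec:main}

Fix $0<\vartheta\le\gamma\le1$ and put
$H_0=\frac\gamma4+\frac{3\vartheta}2+\frac{\vartheta^2}{4\gamma}$. We use three
conditions, each required for all $k$:
\begin{itemize}
\item[(i)] $P_kD_k^*(\cX_k)\le\vartheta\sqrt N$ and
$M_kD_k^*(\cY_k)\le\vartheta\sqrt N$;
\item[(ii)] $\min\{P_k,M_k\}\le\gamma\sqrt N$;
\item[(ii$'$)] $\max\{P_k,M_k\}\le\gamma\sqrt N$.
\end{itemize}
Theorem~1 of \cite{SX} asserts that (i) and (ii) imply, for every matching,
\begin{align}
|\cE(f)|&\le\frac{H_0}{\sqrt N}V(f),\tag{S1}\label{S1}\\
|\cE(f)|&\le\frac{\gamma}{4\sqrt N}\sum_k\osc_k(f)
+\frac{2\vartheta}{\sqrt N}V(f).\tag{S2}\label{S2}
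\end{align}
For a counterexample, divide the unit square into eight horizontal strips. In
each strip, place a positive particle at $x_1=7/8$ and a negative one at
$x_1=1/8$. With $N=16$ and $\vartheta=\gamma=1/4$, all three conditions hold. For
$f=x_1$ we have $\cE(f)=3/8$, while the right sides of \eqref{S1} and \eqref{S2}
are $1/8$ and $1/4$. The corrected statement follows.

\begin{theorem}[Deterministic bounds]\label{thm:det}
\textup{(a)} Under \textup{(i)} and \textup{(ii$'$)}, every matching satisfies
\begin{align}
|\cE(f)|&\le\frac{H_0}{\sqrt N}W(f),\label{A}\\
|\cE(f)|&\le\frac{\gamma}{4\sqrt N}\sum_k\osc_k(f)
+\frac{2\vartheta}{\sqrt N}W(f).\label{B}
\end{align}
\textup{(b)} Under \textup{(ii)} alone, every matching satisfies
\begin{equation}\label{C}
|\cE(f)|\le\frac{\gamma}{\sqrt N}\sum_k\osc_k(f).
\end{equation}
This implies \eqref{A} if $\vartheta\ge(2\sqrt3-3)\gamma$, and \eqref{B} if
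$\vartheta\ge3\gamma/8$.

\noindent\textup{(c)} For every partition, $W(f)\le\kappa V(f)$, and no smaller
factor works for all $f$.
\end{theorem}

Note that \cite{SX} takes $W(f)$ and $V(f)$ to be the same number. Part (a) has
the constants of that paper and assumes only what its proof uses. The constant
$H_0$ in (a) is optimal when $\vartheta\le(\sqrt5-2)\gamma$
(Example~\ref{ex:sharp}). The next theorem shows that parts (b) and (c) recover
the printed inequalities for every triple $(d,\vartheta,\gamma)$ for which they
hold.

\begin{theorem}[Exact range of the printed bounds]\label{thm:range}
Fix $d$, $\vartheta$ and $\gamma$. Call an inequality valid if it holds for all
$N$, particles and partitions satisfying \textup{(i)} and \textup{(ii)}, all
matchings and all test functions. Then
\begin{itemize}
\item \eqref{S1} is valid if and only if $d=1$ and
$\vartheta\ge(2\sqrt3-3)\gamma$;
\item \eqref{S2} is valid if and only if $d=1$ and $\vartheta\ge3\gamma/8$.
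\end{itemize}
\end{theorem}

Theorems 2 and 3 of \cite{SX} concern random matching. They also need $W$ in
place of $V$ (Examples~\ref{ex:slab} and~\ref{ex:var}), and then take the
following form.

\begin{theorem}[Stochastic bounds]\label{thm:ran}
Under \textup{(i)}, \textup{(ii)} and random matching,
\begin{equation}\label{meanvar}
|\mathbb{E}\,\cE(f)|\le\frac{2\vartheta}{\sqrt N}W(f),\qquad
\Var\cE(f)\le\frac{\gamma}{4N^{3/2}}\sum_k\osc_k(f)^2 .
\end{equation}
Let $0<\varepsilon<1$ and $\ell=\log(2/\varepsilon)$. Put $\beta=\gamma/4$ if
\textup{(ii$'$)} holds and $\beta=\gamma$ otherwise. With probability at least
$1-\varepsilon$,
\begin{equation}\label{tail}
|\cE(f)|\le\sqrt{2\ell\Var\cE(f)}
+\frac{\beta\ell}{3\sqrt N}\max_k\osc_k(f)+\frac{2\vartheta}{\sqrt N}W(f).
\end{equation}
If $V(f^2)<\infty$, then also
\begin{equation}\label{var2}
\Var\cE(f)\le\frac{\vartheta}{N^{3/2}}\Big(W(f^2)+W(f)\sup_{\Q}|f|\Big)
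+\frac{\gamma}{N^{3/2}}\sum_k\|f\|_k\osc_k(f).
\end{equation}
\end{theorem}

The variance bound in \eqref{meanvar} implies \cite[Eq.~(3.9)]{SX} as printed.
Under (ii$'$), the middle term of \eqref{tail} is half of that in
\cite[Eq.~(3.10)]{SX}. Compared with \cite[Eq.~(3.11)]{SX}, the bound
\eqref{var2} has no logarithmic factor and no remainder term.

\section{Clustering and summation by parts}\label{sec:det}

\subsection{Variation on a grid}

Let $G$ be a grid of $R=[\ba,\bb]$. In one variable, telescoping gives
$f(x)=f(b)+\sum_{x\le u<b}\Delta f(u)$ at each grid point $x$. Applying this in
every coordinate gives
\begin{equation}\label{expand}
f=\sum_{\bu\in G}c_{\bu}\,\chi_{[\ba,\bu]}\qquad\text{on }G .
\end{equation}
Both of our lemmas follow from this formula.

\begin{lemma}\label{lem:abel}
If $\rho$ is a finitely supported signed measure on $R$ with $\rho(R)=0$, then
\[
\Big|\int f\,\D\rho\Big|\le V_R(f)\sup_{\bu\in R}|\rho([\ba,\bu])| .
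\]
In particular, $\osc_k(f)\le V_k(f)$.
\end{lemma}

\begin{proof}
Take a grid containing the support of $\rho$ and integrate \eqref{expand}. The
term $\bu=\bb$ vanishes, and the other coefficients satisfy
$\sum|c_{\bu}|\le V_R(f)$. For the last claim take $R=\Q_k$ and
$\rho=\delta_{\bx}-\delta_{\by}$.
\end{proof}

The second lemma replaces the false additivity. It is needed only for part (c).

\begin{lemma}\label{lem:cross}
We have $W(f)\le\kappa V(f)$, with equality for some $f$ with $V(f)=1$.
\end{lemma}

\begin{proof}
Let $G^k$ be a grid of $\Q_k$ and let $\bu\in\Q$. If $\bu$ does not cut $\Q_k$,
then $\chi_{[\ba,\bu]}$ is constant on $\Q_k$, so $V_{G^k}(\chi_{[\ba,\bu]})=0$.
If it does, then this indicator has a single nonzero coefficient on $G^k$. That
coefficient equals $1$ and sits at the largest grid point $\le\bu$, which is not
$\bb_k$. So $V_{G^k}(\chi_{[\ba,\bu]})=1$.

Now take a grid $G$ of $\Q$ that contains every $G^k$. Since $\bb$ cuts no bin,
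\eqref{expand} and the triangle inequality give
\[
\sum_kV_{G^k}(f)\le\sum_{\bu\in G\setminus\{\bb\}}|c_{\bu}|\cdot
\#\{k:\bu\text{ cuts }\Q_k\}\le\kappa V(f).
\]
Take the supremum over the grids $G^k$. Equality holds for $f=\chi_{[\ba,\bu]}$
when $\bu$ cuts $\kappa$ bins.
\end{proof}

\subsection{Bounds for an arbitrary matching}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Write $\cE=\sum_k\cE_k$, where $\cE_k$ is the contribution of the $k$-th bin. A
bin without pairs contributes nothing. In any other bin we may assume, by
symmetry, that $p=P_k\ge m=M_k\ge1$. Put $r=m/p$. Let $S$ be the deleted and $T$
the surviving positive particles of the bin. Then $N\cE_k(f)$ is the integral of
$f$ against
\begin{equation}\label{split}
\delta_S-\delta_{\cY_k}
=\underbrace{(1-r)\delta_S-r\delta_T}_{\rho_1}
+\underbrace{r\delta_{\cX_k}-\delta_{\cY_k}}_{\rho_2}.
\end{equation}
Here $\rho_1$ is the difference of two nonnegative measures, each of mass
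$pr(1-r)$. The measure $\rho_2$ has total mass zero, and for $B=[\ba_k,\bu]$ with
$\bu\in\Q_k$, condition (i) gives
\[
|\rho_2(B)|\le r\,|\delta_{\cX_k}(B)-p\,v(\bu)|+|\delta_{\cY_k}(B)-m\,v(\bu)|
\le(1+r)\vartheta\sqrt N .
\]
Applying Lemma~\ref{lem:abel} to $\rho_2$, we obtain
\begin{equation}\label{parts}
\Big|\int f\,\D\rho_1\Big|\le pr(1-r)\osc_k(f),\qquad
\Big|\int f\,\D\rho_2\Big|\le(1+r)\vartheta\sqrt N\,V_k(f).
\end{equation}

(a) Since $p\le\gamma\sqrt N$, these estimates give
\begin{equation}\label{local}
\sqrt N\,|\cE_k(f)|\le\gamma r(1-r)\osc_k(f)+\vartheta(1+r)V_k(f).
\end{equation}
Using $r(1-r)\le1/4$ and $1+r\le2$ and summing over $k$ proves \eqref{B}. To
prove \eqref{A}, use instead $\osc_k(f)\le V_k(f)$ and
\[
\gamma r(1-r)+\vartheta(1+r)
=H_0-\gamma\Big(r-\frac{\gamma+\vartheta}{2\gamma}\Big)^2\le H_0 .
\]

(b) The bin has at most $\gamma\sqrt N$ pairs, and each contributes at most
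$\osc_k(f)/N$ in absolute value. This proves \eqref{C}. Since
$\sum_k\osc_k(f)\le W(f)$, we get \eqref{A} when $\gamma\le H_0$ and \eqref{B}
when $3\gamma/4\le2\vartheta$. These conditions are equivalent to
$\vartheta\ge(2\sqrt3-3)\gamma$ and $\vartheta\ge3\gamma/8$, respectively.

(c) This is Lemma~\ref{lem:cross}.
\end{proof}

\section{Matching and second moments}\label{sec:ran}

In \cite{SX} the variance is recovered from the Hoeffding--Serfling and
Bernstein--Serfling tail inequalities. The textbook variance formula for sampling
without replacement is shorter and gives more, and we derive it below. We quote
two classical results, both of which are also used in \cite{SX}.

{\bf Bernstein's inequality} \cite[Theorem~2.10]{BLM}. Let $\xi_k$ be independent
and centered, with $|\xi_k|\le b$ and $w=\sum_k\mathbb{E}\xi_k^2$. For $\ell>0$,
the probability that $|\sum_k\xi_k|>\sqrt{2w\ell}+b\ell/3$ is at most
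$2e^{-\ell}$.

{\bf The Koksma--Hlawka inequality} \cite[Chapter~2, Section~5]{KN}. The mean of
a function $g$ over a nonempty sequence $Z$ in the $k$-th bin differs from its
Lebesgue mean over $\Q_k$ by at most $D_k^*(Z)V_k(g)$.

\begin{proof}[Proof of Theorem~\ref{thm:ran}]
We keep the notation of \eqref{split}. The measure $\rho_2$ is deterministic. The
measure $\rho_1=\delta_S-r\delta_{\cX_k}$ has mean zero, because each positive
particle of the bin is deleted with probability $r$. So the second estimate in
\eqref{parts} gives the bound on $\mathbb{E}\,\cE(f)$.

The variables $\xi_k=\cE_k(f)-\mathbb{E}\,\cE_k(f)$ are independent and centered.
Since $pr(1-r)\le\min\{m,p/4\}$, the first estimate in \eqref{parts} gives
$|\xi_k|\le\beta\osc_k(f)/\sqrt N$. Bernstein's inequality now yields
\eqref{tail}.

Let $\bar f$ and $\sigma^2$ be the mean and variance of $f$ over
$\cX_k=(\bx_1,\dots,\bx_p)$, and let $I_i$ indicate that $\bx_i$ is deleted. Then
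$N\xi_k=\sum_iI_i(f(\bx_i)-\bar f)$, which vanishes if $p=1$. Suppose $p\ge2$.
The $I_i$ are exchangeable, have variance $r(1-r)$, and have a constant sum. Their
pairwise covariance is therefore $-r(1-r)/(p-1)$. As
$\sum_i(f(\bx_i)-\bar f)=0$, we get
\begin{equation}\label{exact}
N^2\,\mathbb{E}\xi_k^2=r(1-r)\frac{p}{p-1}\,p\sigma^2
=\frac{m(p-m)}{p-1}\sigma^2\le m\sigma^2 .
\end{equation}
The variance bound in \eqref{meanvar} follows from $m\le\gamma\sqrt N$ and
$\sigma^2\le\osc_k(f)^2/4$.

The last step condenses the argument of \cite[Theorem~4]{SX}. The mean of
$g=f(f-\bar f)$ over $\cX_k$ is $\sigma^2$. Its Lebesgue mean over $\Q_k$ is at
most $\|f\|_k\osc_k(f)$, and $V_k(g)\le V_k(f^2)+|\bar f|V_k(f)$. By the
Koksma--Hlawka inequality, (i) and $m\le p$,
\[
m\sigma^2\le\gamma\sqrt N\,\|f\|_k\osc_k(f)
+\vartheta\sqrt N\Big(V_k(f^2)+V_k(f)\sup_{\Q}|f|\Big).
\]
Inserting this into \eqref{exact} and summing over $k$ proves \eqref{var2}.
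\end{proof}

\section{Counterexamples and sharpness}\label{sec:ex}

Throughout, $\Q=[0,1]^d$ and $t=\vartheta\sqrt N$. If $f$ depends only on $x_1$,
then $V(f)$ is its ordinary variation in that variable.

\subsection{Necessity of the two corrections}

The first example shows that $W$ cannot be replaced by $V$, even under (ii$'$)
and for a partition that SPADE itself produces.

\begin{example}\label{ex:slab}
Fix $d\ge2$, $\vartheta$ and $\gamma$. Let $K=2^L$ and
$n=\lfloor\vartheta^2K\rfloor$. The bins are the slabs $k/K\le x_2\le(k+1)/K$,
indexed here by $0\le k<K$. Let $s(k)\le L$ be the number of ones in the binary
expansion of $k$. Slab $k$ receives $n+s(k)$ positive particles with $x_1=3/8$
and $n$ negative particles with $x_1=1/8$. All of them have $x_2=(k+\frac12)/K$
and $x_j=1/4$ for $j\ge3$.

Take $N=P+M=2nK+LK/2$. As $L\to\infty$, we have $\sqrt N\sim\sqrt2\,\vartheta K$
and $t\sim\sqrt2\,n$. For large $L$, therefore,
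\[
n+L\le t<7n/4 .
\]
The left inequality gives (i) and (ii$'$). The function $f=\chi_{\{x_1>1/4\}}$
has $V(f)=\osc_k(f)=1$, and every matching gives
\[
\cE(f)=nK/N\longrightarrow1/2 .
\]
The right side of \eqref{S1} tends to $0$. The right side of \eqref{S2} tends to
$\gamma/(4\sqrt2\,\vartheta)$, which is less than $1/2$ when
$\vartheta\ge3\gamma/8$. Since $\cE(f)$ does not depend on the matching, the bias
and tail bounds \cite[Eqs.~(3.8), (3.10)]{SX} fail as well. Smoothness does not
rescue \eqref{S1}: the test function $f_1=x_1+\dots+x_d$ of \cite{SX} has
$V(f_1)=d$ and $\cE(f_1)\to1/8$.

This partition is the output of \cite[Algorithm~1]{SX} with midpoint cuts. That
algorithm splits every box violating (i). It chooses the cut that maximizes the
gap between the fractions of positive and of negative particles on one side. A
dyadic union of two or more slabs holds at least $2n$ negative particles, with
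discrepancy at least $7/8$. It is split because $7n/4>t$. A midpoint cut in a
direction $j\ne2$ leaves all particles on one side, so its gap is zero. The cut in
direction $2$ halves the negative particles but not the positive ones, so it is
chosen. Single slabs satisfy (i) and are not split.
\end{example}

The second example shows that (ii$'$) cannot in general be replaced by (ii), even
when $W=V$. It also shows that the constant in \eqref{C} is optimal.

\begin{example}\label{ex:one}
Fix $d\ge1$, $\vartheta$ and $\gamma$, and take $K=1$. The Hammersley set of $n$
points in $[0,1)^d$ has first coordinates $0,\frac1n,\dots,\frac{n-1}n$ and
satisfies $nD^*=O_d((\log n)^{d-1})$ \cite[Chapter~3]{Nie}. For a large integer
$N$, let $\cY$ and $\cX$ be the Hammersley sets of sizes
$m=\lfloor\gamma\sqrt N\rfloor$ and $p=N-m$. Then (i) and (ii) hold.

Match $\cY$ with the $m$ positive particles that have $x_1<m/p$, and let
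$f=\chi_{\{x_1<m/p\}}$. Then $V(f)=W(f)=\osc_1(f)=1$. At most $m^2/p+1=O(1)$
negative particles have $x_1<m/p$, so
\[
\sqrt N\,\cE(f)\longrightarrow\gamma .
\]
For large $N$ this violates \eqref{S1} if $H_0<\gamma$, that is, if
$\vartheta<(2\sqrt3-3)\gamma$. It violates \eqref{S2} if $\vartheta<3\gamma/8$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
For $d=1$ we have $\kappa=1$, so Theorem~\ref{thm:det}(b),(c) proves both
inequalities in the stated ranges of $\vartheta/\gamma$. Outside these ranges,
Example~\ref{ex:one} refutes them in every dimension. Inside these ranges,
Example~\ref{ex:slab} refutes them for every $d\ge2$.
\end{proof}

The printed variance bound \cite[Eq.~(3.11)]{SX} needs the same correction.

\begin{example}\label{ex:var}
Take $d=2$, $\vartheta=\gamma=1/3$, and $K=12n$ horizontal strips. Each strip
holds $n$ negative particles, $n$ positive particles with $x_1=0$, and $n$
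positive particles with $x_1=1/2$. With $N=P+M=36n^2$ we have $t=2n$, so (i) and
(ii$'$) hold. For $f=\chi_{\{x_1=0\}}$, Eq.~\eqref{exact} gives
$\Var\cE(f)\ge Kn/(8N^2)=1/(24N)$. On the other hand, $V(f)=V(f^2)=\osc_k(f)=1$
and $\|f\|_k=0$, so the printed bound is $O(N^{-3/2}\log^2N)$.
\end{example}

\subsection{Optimality of the constant $H_0$}

\begin{example}\label{ex:sharp}
Let $d=K=1$ and $\vartheta\le(\sqrt5-2)\gamma$. For large $N$, put
$p=\lfloor\gamma\sqrt N\rfloor$ and
$m=\lfloor(\gamma+\vartheta)\sqrt N/2\rfloor$, and take
\[
x_i=\frac{\max\{i-t,0\}}p\quad(1\le i\le p),\qquad
y_j=\frac{\min\{j-1+t,\,m-\frac12\}}m\quad(1\le j\le m).
\]
Sorted points $z_1,\dots,z_n$ satisfy $nD^*=\frac12+\max_i|nz_i-i+\frac12|$
\cite[Chapter~2]{Nie}. Hence (i) holds, and so does (ii$'$). Match $\cY$ with
$x_1,\dots,x_m$, and let $f=\chi_{[0,h]}$ with $h=(m-t)/p$. Then $W(f)=1$ and
$h\to(\gamma-\vartheta)/(2\gamma)$. At most $\max\{0,mh-t+1\}$ of the $y_j$ lie
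in $[0,h]$, so
\[
\sqrt N\,\cE(f)\ge\frac{\min\{m,\;m(1-h)+t-1\}}{\sqrt N}
\longrightarrow\min\Big\{\frac{\gamma+\vartheta}2,\,H_0\Big\}=H_0 .
\]
The last equality is equivalent to $\vartheta\le(\sqrt5-2)\gamma$.
\end{example}

\section{Conclusion and discussion}\label{sec:end}

Both deterministic bounds for SPADE follow from the single estimate
\eqref{local}, and the stochastic bounds follow from the same splitting. The
constants of Shao and Xiong are correct within a bin when both particle counts
are capped. Passing from the bins to the global variation costs the crossing
number of the partition, so that (i) and (ii$'$) give
$|\cE(f)|\le\kappa H_0N^{-1/2}V(f)$.

Convergence is therefore guaranteed when $\kappa=o(\sqrt N)$. In
Example~\ref{ex:slab}, $\kappa=K$ has order $\sqrt N$ and the error does not tend
to zero. Our counterexamples are worst-case configurations and do not contradict
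the experiments in \cite{SX}. They show that the discrepancy threshold and the
particle cap do not, on their own, imply the rate $N^{-1/2}$.

\end{document}
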